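# A SPHERE-COVERING THRESHOLD FOR MULTI-FACTOR IMPORTANCE SAMPLING UNDER PARTIAL INFORMATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

When a rare event is defined through a black box, some learning must accompany importance sampling. For a monotone function of a scalar sum of $n$ light-tailed variables, Lam (2012) showed that slightly more than $n$ noisy evaluations suffice. We determine what is possible when the function also depends, in a Lipschitz way, on a fixed number $k\ge1$ of further coordinates of the sum. We assume summands with a known bounded density, known derivative bounds, a known range for the decay rate, and light-tailed noise. Only evaluations are counted. With an expected budget of $\tau A(n/(k\log n))^k$, where $A$ is explicit, the minimax relative mean square error converges to the smallest fraction of $\mathbb R^k$ that equal balls of density $\tau$ can leave uncovered. The limit equals $1-\tau$ exactly up to the sphere-packing density, and vanishes exactly from the covering density on. For Gaussian noise and larger polynomial budgets, we find the error up to a factor $n^{o(1)}$. Non-adaptive procedures need at least order $n^{k+1}$ evaluations.

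## 1 INTRODUCTION

Importance sampling owes its efficiency to knowledge of how a rare event occurs (Bucklew 2004). Lam (2012) asked how much of this knowledge can be replaced by simulation. He studied

$$p(\mu)=P(\mu(S_n)>y_n),\qquad S_n=U_1+\dots+U_n, \tag{1}$$

where the $U_i$ are independent and identically distributed (i.i.d.) scalars with a known law, and the increasing *mean function* $\mu$ is available only through noisy evaluations, which we refer to as calls. His procedure locates the root of $\mu=y_n$ with $t$ calls and then draws $m$ exponentially tilted samples. For superlinear and subexponential $t$, its worst-case relative mean square error is $O(\sqrt n/m+n/t)$. He names information-theoretic lower bounds for problems of this kind as a direction for further work.

The motivating example is a portfolio valued by nested simulation, and a portfolio seldom depends on one factor. We ask how far the term $n/t$ survives when other factors are present, and answer with matching bounds over all procedures. Fix $k\ge1$, put $d=k+1$, and write points of $\mathbb R^d$ as $z=(x,w)$ with $x\in\mathbb R$ and $w\in\mathbb R^k$.

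**Assumption 1 (Summands)** The $U_i\in\mathbb R^d$ are i.i.d. with mean zero and a known bounded density. The function $\psi(\theta)=\log Ee^{\theta\cdot U_1}$ is finite near $0$ and steep, meaning that $|\nabla\psi|\to\infty$ at the boundary of its domain.

Let $I$ be the Legendre transform of $\psi$. It is finite on an open convex set, is smooth and strictly convex there, has compact sublevel sets, and has its only critical point at $0$ (Barndorff-Nielsen 1978, Chapter 9).

**Assumption 2 (Mean Function)** The function $\mu$ is differentiable and satisfies

$$\gamma_1\le\partial_x\mu\le\gamma_2,\qquad |\nabla_w\mu|\le\gamma_3,\qquad \ell(\mu):=\min\{I(z):\mu(nz)\ge y_n\}\in[\ell_1,\ell_2].$$

The constants $0<\gamma_1<\gamma_2$, $\gamma_3>0$ and $0<\ell_1<\ell_2$ are known.

We call this class $\Sigma_n$. For $k=0$ the last condition confines the root to an interval $[m_1n,m_2n]$, as in Lam's model.

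**Assumption 3 (Noise)** The $j$-th call, made at a point $X_j$, returns $Y_j=\mu(X_j)+\zeta_j(X_j)$. The $\zeta_j$ are i.i.d. mean-zero random functions whose law does not depend on $\mu$, and $\sup_zEe^{h_1|\zeta_1(z)|}<\infty$ for some $h_1>0$. Zero noise is allowed.

Under these assumptions the critical budget has order $(n/\log n)^k$, and Theorem 1 gives the limit of the minimax error on that scale. In particular, no procedure satisfies a bound $O(n/t)$ when $k\ge2$. For $k=1$, Gaussian noise and polynomial budgets $t\ge n$, Theorem 2 shows that $n/t$ improves to $n^{o(1)}/t$, and that this is optimal up to a factor $n^{o(1)}$.

The closest work is that of Holzmüller and Bach (2025), who estimate $\log\int e^f$ over a cube from exact evaluations of $f$. They combine approximation with importance sampling, and obtain lower bounds by hiding bumps. We use both ideas. For Lipschitz constants of order $n$, their bounds already point to the scale $(n/\log n)^k$, and their upper bound has an exponential factor like the one in Theorem 2, with unspecified constants. What is new here is the exact threshold, the limiting error curve below it, and the exact exponential factor above it. These are obtained for a boundary that is seen only through noisy values of $\mu$.

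The link between worst-case Lipschitz search and coverings goes back to Sukharev (1971). For failure probabilities, Bernard et al. (2021) obtain optimal rates for deterministic bounds in absolute error, using exact evaluations and a level-set condition. Bousquet (2010) exploits monotonicity, and Arief et al. (2021) construct certifiable bounds for black-box rare events. These papers do not determine the minimax relative error.

Section 2 sets up the criterion and outlines our procedure. Section 3 states the results, Section 4 discusses their scope, and Section 5 contains the proofs.

## 2 EFFICIENCY CRITERION AND A SCREENED TWO-STAGE PROCEDURE

A procedure chooses its calls sequentially, possibly at random, and eventually stops with an estimate $Z$. We charge only for calls.

**Definition 1** The minimax relative mean square error with budget $t$ is

$$R_n(t)=\inf\ \sup_{\mu\in\Sigma_n}E\Big(\frac{Z}{p(\mu)}-1\Big)^2,$$

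where the infimum is over procedures whose expected number of calls is at most $t$ for every $\mu\in\Sigma_n$.

The estimate $Z=0$ shows that $R_n(t)\le1$. Below, $|\cdot|$ denotes Euclidean norm, volume or cardinality, according to its argument.

Let $\xi(w)$ solve $\mu(\xi(w),w)=y_n$. The rare set is $\{x>\xi(w)\}$, and $\xi$ is Lipschitz with constant $L=\gamma_3/\gamma_1$. When $\min_xI(x,u)<\rho$, let $b_\rho(u)$ be the larger solution $x$ of $I(x,u)=\rho$. We write tilting parameters as $\theta=(\theta_0,\theta')\in\mathbb R\times\mathbb R^k$ and set $\theta(\rho,u)=\nabla I(b_\rho(u),u)$. Then $\theta_0>0$ and $\nabla b_\rho=-\theta'/\theta_0$. Define

$$\varphi_\theta(v)=L\theta_0|v|+\theta'\cdot v,\qquad \Omega(\theta)=\{v\in\mathbb R^k:\varphi_\theta(v)\le1\}.$$

For $\alpha>|\theta'|$, the set $\{\alpha|v|+\theta'\cdot v\le1\}$ is an ellipsoid of volume

$$\omega_k\,\alpha\,(\alpha^2-|\theta'|^2)^{-(k+1)/2}, \tag{2}$$

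where $\omega_k$ is the volume of the unit ball. If $|\theta'|\ge L\theta_0$, then $\Omega(\theta)$ has infinite volume. With $\theta=\theta(\rho,u)$, put

$$A(\rho)=\int\frac{du}{|\Omega(\theta)|}=\int\frac{(L^2\theta_0^2-|\theta'|^2)_+^{(k+1)/2}}{\omega_kL\theta_0}\,du .$$

This function is positive and continuous (see Section 5.2). The critical scale is

$$t_n=A\Big(\frac{n}{k\log n}\Big)^k,\qquad A=\max_{\ell_1\le\rho\le\ell_2}A(\rho). \tag{3}$$

The intuition for (3) is as follows. The boundary of the rare set may follow a level surface of the density of $S_n$ over an area of order $n^k$. A spike of the rare set, at whose tip the density is $e^h$ times larger, then dominates the probability once $h$ exceeds $k\log n$. The narrowest admissible spike has base $h\Omega(\theta)$. Detecting spikes thus amounts to covering the surface by ellipsoids.

Stage 1 of our procedure selects a level surface from a small pilot sample. It screens that surface with a single call at each point of a randomly shifted, nearly optimal arrangement, and maps the boundary near the points that respond. Stage 2 samples $w$ from an importance distribution built on this map. It discards samples that fall deep inside an undetected spike, since their weights would destroy the variance. Section 5.3 gives the full specification.

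## 3 MAIN RESULTS

### 3.1 Limit of the Relative Mean Square Error

A *periodic arrangement* consists of balls of unit volume in $\mathbb R^k$, centered at finitely many cosets of a lattice. Its *density* is the number of balls per unit volume, and its *vacancy* is the fraction of space left uncovered. Let $V_k(\tau)$ be the infimum of the vacancy over arrangements of density at most $\tau$. Let $\delta_k$ and $\Theta_k$ be the optimal packing and covering densities for equal balls. Both are approached by periodic arrangements (Rogers 1964).

**Proposition 1**

(a) $V_k$ is convex, continuous and nonincreasing, and $V_k(\tau)\ge1-\tau$.

(b) $V_k(\tau)=1-\tau$ if and only if $\tau\le\delta_k$, and $V_k(\tau)=0$ if and only if $\tau\ge\Theta_k$.

(c) Any $T$ translates of an ellipsoid $\Omega$ leave uncovered at least the fraction $V_k(T|\Omega|/|Q|)$ of any cube $Q$.

**Theorem 1** Under Assumptions 1–3, if $t/t_n\to\tau\in[0,\infty)$ as $n\to\infty$, then

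$$R_n(t)\to V_k(\tau).$$

The budget needed for relative mean square error $\varepsilon\in(0,1)$ is therefore $(V_k^{-1}(\varepsilon)+o(1))t_n$. To first order it depends neither on $\gamma_2$ nor on the noise. Knowing it for all $\varepsilon$ would determine both the packing and the covering density of $\mathbb R^k$.

For two factors, $V_1(\tau)=(1-\tau)_+$. For instance, standard normal summands and $\gamma_3=\gamma_1$ give $A(\rho)=\rho$, so the required budget is asymptotic to $(1-\varepsilon)\ell_2n/\log n$.

For three factors, we use the moment theorem of Fejes Tóth (1953). It implies that $T$ equal discs cover no more of a square $Q$ than $T$ times the area common to one disc and a concentric regular hexagon of area $|Q|/T$. Hence $V_2$ is the vacancy of the hexagonal lattice. The limiting error equals $1-\tau$ up to $\tau=\pi/\sqrt{12}$ and reaches zero at $\tau=2\pi/\sqrt{27}$.

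### 3.2 Budgets Beyond the Threshold

**Theorem 2** Let Assumptions 1–3 hold, with $\zeta_1(z)\sim N(0,\sigma^2)$ for all $z$ and some $\sigma>0$. If $\Theta_kt_n\le t\le n^{O(1)}$, then

$$R_n(t)=\frac{n^{o(1)}}{t}\exp\Big\{n\Big(\frac{\Theta_kA}{t}\Big)^{1/k}\Big\}.$$

For $t\sim\tau t_n$ with $\tau>\Theta_k$, this reads $R_n(t)=n^{-k(1-(\Theta_k/\tau)^{1/k})+o(1)}$. In this range a constant factor in the budget changes the polynomial order of the error.

### 3.3 Comparison to Single-Stage Algorithms

Lam compares his procedure with the mixture sampler of Glasserman and Juneja (2008), which does no learning. Call a procedure *non-adaptive* if it draws the list of all its call locations before seeing any response. This includes every fixed importance sampler with prescribed numbers of calls at its sample points.

**Theorem 3** Under Assumptions 1–3, if $t=o(n^{k+1})$, then the minimax relative mean square error among non-adaptive procedures tends to $1$.

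At any fixed accuracy $\varepsilon\in(0,1)$, learning therefore reduces the number of calls by a factor of at least order $n(\log n)^k$.

## 4 DISCUSSION: SCOPE OF THE RESULTS

Our lower bounds allow unlimited computation, so they also apply to total work. Our upper bounds count calls only, and treat integrals of the known density of $S_n$ as available. The results are asymptotic with $k\ge1$ fixed, and we claim no rate of convergence in Theorem 1.

The hardest functions in $\Sigma_n$ have narrow spikes, so further shape restrictions could lower the cost. Gaussian noise is used twice in Theorem 2. It makes the error probability of a single screening call smaller than every power of $1/n$, and it gives the lower bound of order $1/t$. We do not claim that theorem for every noise law allowed by Assumption 3.

## 5 PROOFS

Throughout, Assumptions 1–3 are in force and $n$ is large. Positive constants $c,C$ may depend on fixed parameters. They, and all $o(1)$ terms, are uniform over $\mu\in\Sigma_n$ and over the points involved. A quantity is *negligible* if it is $O(n^{-r})$ for every $r$. We put

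$$a=(\log n)^{3/4},\qquad N=\lceil e^a\rceil,\qquad \varepsilon_n=\sup_zP(|\zeta_1(z)|\ge\gamma_1a).$$

Then $N=n^{o(1)}$, while $1/N$ and $\varepsilon_n$ are smaller than every power of $1/\log n$. For Gaussian noise $\varepsilon_n$ is negligible. Given $s>0$, we write $h=sk\log n$, so that $A(n/h)^k=s^{-k}t_n$.

### 5.1 Main Proof

Theorems 1 and 2 rest on the following two estimates.

**Theorem 4** Fix $s,\varepsilon>0$ and a periodic arrangement with density $\beta>0$ and vacancy $V$. For integers $2\le m\le n^{O(1)}$, there is a procedure whose expected number of calls is at most

$$\big((1+\varepsilon)\beta s^{-k}+o(1)\big)t_n+Cm\log^4n$$

and whose relative mean square error is at most $V+\varepsilon_n+n^{sk+o(1)}/m$, uniformly over $\Sigma_n$.

**Theorem 5**

(a) If $t/t_n\to\tau<\infty$, then $\liminf R_n(t)\ge V_k(\tau)$.

(b) If in addition $0<s<1$ and $\tau s^k<\Theta_k$, then $R_n(t)\ge n^{sk-k-o(1)}$.

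(c) If the noise is as in Theorem 2 and $t\to\infty$, then $R_n(t)\ge c/t$.

*Proof of Theorem 1.* The lower bound is Theorem 5(a). For $\tau=0$ the upper bound is trivial. Otherwise take $0<\tau'<\tau$, and choose $s<1$ and a small $\varepsilon>0$ with $(1+\varepsilon)\tau's^{-k}<\tau$. Take an arrangement with density at most $\tau'$ and vacancy at most $V_k(\tau')+\varepsilon$. With $m=\lceil n^k/N\rceil$, the procedure of Theorem 4 respects the budget and has error at most $V_k(\tau')+\varepsilon+o(1)$. Let $\varepsilon\downarrow0$ and then $\tau'\uparrow\tau$. □

*Proof of Theorem 2.* Passing to subsequences, we may assume $t/t_n\to\tau\in[\Theta_k,\infty]$. With $s_*=(\Theta_k/\tau)^{1/k}$, the claim becomes $R_n(t)=n^{s_*k+o(1)}/t$.

For $s>s_*$, choose a periodic covering and $\varepsilon$ with $(1+\varepsilon)\beta s^{-k}<\tau$. Theorem 4 with $V=0$ and $m=\lceil t/N\rceil$ gives $R_n(t)\le n^{sk+o(1)}/t$. Let $s\downarrow s_*$.

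If $\tau<\infty$, then $t=n^{k+o(1)}$, and the lower bound follows from Theorem 5(b) as $s\uparrow s_*$. If $\tau=\infty$, it follows from Theorem 5(c). □

### 5.2 Preliminary Estimates

Let $K=\{I\le\ell_2+1\}$, and let $f_n$ be the density of $S_n$. We use two classical facts. The saddlepoint approximation for summands with bounded density (Borovkov and Rogozin 1965; Jensen 1995) gives

$$f_n(nz)\asymp n^{-d/2}e^{-nI(z)}\quad\text{uniformly for }z\in K. \tag{4}$$

Cramér's theorem (Dembo and Zeitouni 1998) gives $P(S_n\notin nK)\le e^{-n(\ell_2+1)+o(n)}$.

Choose an integer $B$ with $K\subset[-B+1,B-1]^d$, and let $Q=[-Bn,Bn]^k$. Define the known functions

$$J(x,w)=n\min_{x'\ge x}\min\{I((x',w)/n),\ \ell_2+1\},\qquad F(x,w)=n^{d/2}\int_x^\infty(f_n1_{nK})(x',w)\,dx'.$$

The function $J$ is nondecreasing in $x$ and Lipschitz with constant $\Lambda=\max_K|\nabla I|$. For $\mu\in\Sigma_n$, put

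$$\ell=\ell(\mu),\qquad g(w)=J(\xi(w),w),\qquad G(w)=F(\xi(w),w),\qquad W=\int_QG .$$

Then $g$ is $C$-Lipschitz and attains its minimum $n\ell$ in the projection of $nK$. Neither $g$ nor $G$ changes if $\xi$ is replaced by its truncation $\bar\xi$ to $[-Bn,Bn]$.

**Lemma 1** There is a constant $\eta_0\in(0,1/2)$ for which the following hold.

(a) Suppose $g(w)\le n(\ell+\eta_0)$, and put $z=(\xi(w),w)/n$. Then $nI(z)=g(w)$ and $G(w)\asymp e^{-g(w)}$, and $\theta=\nabla I(z)$ satisfies $\theta_0\ge c$ and $|\theta'|\le2L\theta_0$. For all other $w$, $G(w)\le Cne^{-n(\ell+\eta_0)}$.

(b) $W\asymp\int_Qe^{-g}\ge ce^{-n\ell}$, and $W\le n^{d/2}p(\mu)\le(1+e^{-n/2})W$.

(c) $|F(x,w)-G(w)|\le Cre^{\Lambda r}e^{-g(w)}$, where $r=|x-\bar\xi(w)|$.

*Proof.* (a) Let $nz$ attain the minimum that defines $g(w)$, and let $\theta=\nabla I(z)$. Take a unit vector $e$ with $\theta'\cdot e=|\theta'|$. Since $\xi$ is $L$-Lipschitz, $n(z+r(L,-e))$ lies in the closed rare set for all $r\ge0$. For $r=\sqrt{\eta_0}$ small, Taylor's formula gives

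$$\ell\le I(z+r(L,-e))\le\ell+\eta_0+r(L\theta_0-|\theta'|)+Cr^2 .$$

Thus $|\theta'|\le L\theta_0+C\sqrt{\eta_0}$. The norm $|\nabla I|$ is bounded below on $\{\ell_1\le I\le\ell_2+1\}$, so a small $\eta_0$ forces $\theta_0\ge c$ and $|\theta'|\le2L\theta_0$. Because $\theta_0>0$, the minimizer is the endpoint $(\xi(w),w)$.

By convexity, $I$ increases at rate at least $c$ in $x$ beyond $z$, so (4) gives $G(w)\le Ce^{-g(w)}$. Integrating over $[\xi(w),\xi(w)+1]$ gives the reverse bound. For the remaining $w$, we integrate $Ce^{-g(w)}$ over a length of at most $2Bn$.

(b) A unit ball around a minimizer of $g$ gives $\int_Qe^{-g}\ge ce^{-n\ell}$. In comparison, the set where $g>n(\ell+\eta_0)$ contributes exponentially little to $\int_Qe^{-g}$ and to $W$, so (a) gives $W\asymp\int_Qe^{-g}$. Finally, $0\le p(\mu)-n^{-d/2}W\le P(S_n\notin nK)$.

(c) By (4), the integrand of $F$, including the factor $n^{d/2}$, is at most $Ce^{-J(x',w)}$. Now use the Lipschitz property of $J$. □

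The next lemma estimates $G(w)$ with small bias. Part (b) uses the randomized multilevel device of Blanchet and Glynn (2015), truncated as in Asi et al. (2021).

**Lemma 2**

(a) For $0\le j\le C\log n$, one can compute from $O(4^j\log^3n)$ calls an estimate $\hat\xi_j(w)$ with

$$P\big(|\hat\xi_j(w)-\bar\xi(w)|>2^{-j}y\big)\le e^{-cy\log^2n}\quad\text{for all }y\ge1 .$$

(b) For $2\le m\le n^{O(1)}$, one can compute from $O(\log^4n)$ expected calls an estimate $\hat G(w)$ with

$$|E\hat G(w)-G(w)|\le Ce^{-g(w)}/m,\qquad \|\hat G(w)-G(w)\|_2\le Ce^{-g(w)}\log n .$$

*Proof.* (a) Run $\lceil\log_2(Bn)\rceil+j+2$ bisection steps on $[-Bn,Bn]$. Each step uses the sign of an average of $\lceil4^j\log^2n\rceil$ values of $Y-y_n$. Let $r=2^{-j-1}y$. If every step at distance at least $r$ from $\xi(w)$ has the correct sign, the error is at most $r+2^{-j-1}\le2^{-j}y$. By Bernstein's inequality, such a step fails with conditional probability at most

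$$\exp\{-c\,4^j\min(r,r^2)\log^2n\}\le e^{-c'y\log^2n}.$$

A union bound over the $O(\log n)$ steps proves the claim.

(b) Put $F_j=F(\hat\xi_j(w),w)$. Part (a) and Lemma 1(c) give $\|F_j-G(w)\|_2\le C2^{-j}e^{-g(w)}$. Let $j_*=\lceil\log_2m\rceil$, draw independent Bernoulli variables $\kappa_j$ with means $4^{-j}$, and set

$$\hat G(w)=F_0+\sum_{j=1}^{j_*}4^j\kappa_j(F_j-F_{j-1}),$$

computing only those $F_j$ that are needed. Its mean is $EF_{j_*}$. Each term of the sum has $L^2$ norm at most $Ce^{-g(w)}$ and expected cost $O(\log^3n)$. □

We turn to the screening design. Let $\mathcal R=[\ell_1/2,\ell_2+1/2]$ and $\mathcal T_\rho=\{u:|\nabla b_\rho(u)|\le3L\}$. The map $(x,u)\mapsto(I(x,u),u)$ is a diffeomorphism of $\{\partial_xI>0\}$ onto the domain of $(\rho,u)\mapsto b_\rho(u)$. It takes the compact set $\{I\in\mathcal R,\ |\nabla_wI|\le3L\partial_xI\}$ onto $\{(\rho,u):\rho\in\mathcal R,\ u\in\mathcal T_\rho\}$. On a fixed neighborhood of this image, $b$ and $\theta$ therefore have bounded first and second derivatives, and $\theta_0\ge c$.

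The integrand of $A(\rho)$ is continuous and vanishes outside $\mathcal T_\rho$, so $A(\rho)$ is continuous on $\mathcal R$. It is positive because $\theta'=0$ at the maximizer of $b_\rho$.

**Lemma 3** Fix $s,\varepsilon,\beta,V$ as in Theorem 4. There are constants $c_*,C_*>0$ such that for every $\rho\in\mathcal R$ there is a random finite set $D\subset Q$ with the following properties.

(a) $b_\rho(u/n)$ is defined for all $u\in D$, and $E|D|\le(1+\varepsilon)\beta A(\rho)(n/h)^k$. Moreover $E|D\cap S|\le C|S|$ for every Borel set $S$.

(b) If $w/n\in\mathcal T_\rho$, then with probability at least $1-V$ some $u\in D$ satisfies

$$|u-w|\le C_*h,\qquad \varphi_{\theta(\rho,w/n)}(u-w)\le(1-c_*)h .$$

*Proof.* Let $Q_i$ be the cubes of a fine grid that meet $\mathcal T_\rho$. With $\theta$ evaluated at the center of $Q_i$, and with $\eta>0$, define the ellipsoid

$$\Omega_i=\{v:(\max\{L\theta_0,|\theta'|\}+\eta)|v|+\theta'\cdot v\le1\}\subset\{|v|\le1/\eta\}.$$

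By (2), $1/|\Omega_i|\to1/|\Omega(\theta)|$ uniformly as $\eta\to0$. Choose first $\eta$ and then the mesh so small, independently of $\rho$ and $n$, that

$$\sum_i|Q_i|/|\Omega_i|\le(1+\varepsilon/2)A(\rho)$$

and $\theta(\rho,\cdot)$ varies by at most $\eta/(2L+2)$ on each $Q_i$. For $u\in Q_i$ and $v\in\Omega_i$ we then have

$$\varphi_{\theta(\rho,u)}(v)\le\min\{1-\eta|v|/2,\ C|v|\}\le1-c_* . \tag{5}$$

For each $i$, map the given arrangement linearly so that its balls become sets $u-h\Omega_i$, and shift it by a uniform element of a fundamental cell. The points $u$ have constant intensity $\beta/(h^k|\Omega_i|)$, and any given $w$ is covered with probability $1-V$. Put $C_*=1/\eta$, retain the points within $C_*h$ of $nQ_i$, and let $D$ be their union over $i$. Part (a) follows from $h=o(n)$, and part (b) from (5). □

### 5.3 Proof of Theorem 4

Write $\hat g(w)=J(\hat\xi_0(w),w)$, always computed from fresh calls. By Lemma 2(a), $|\hat g(w)-g(w)|\le\Lambda$ except with negligible probability.

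**Stage 1.**

1. *Pilot.* Draw $w_1,\dots,w_N$ independently and uniformly from $Q$. Set $\lambda=\min_i\hat g(w_i)-\Lambda(a+1)$ and $\rho=\lambda/n$. If $\rho\notin\mathcal R$, set $\mathcal M=\emptyset$ and go to Stage 2.
2. *Screening.* Draw $D$ as in Lemma 3. For each $u\in D$, make one call at $(nb_\rho(u/n),u)$, and flag $u$ if the response exceeds $y_n$.
3. *Mapping.* Let $\mathcal M$ be the union of the unit grid cubes of $Q$ within distance $C_*h$ of a flagged point. Compute $\hat g$ at their centers, and let $g^*$ be the resulting step function on $\mathcal M$.

**Stage 2.** Use the defensive mixture (Hesterberg 1995)

$$q=\frac{1_Q}{2|Q|}+\frac{e^{-g^*}1_{\mathcal M}}{2\int_{\mathcal M}e^{-g^*}},$$

or the uniform density on $Q$ if $\mathcal M$ is empty. Draw $w\sim q$. Set $\chi=0$ if $w\notin\mathcal M$ and $\hat g(w)<\lambda-h-\Lambda$, and set $\chi=1$ otherwise. With fresh calls, form $H=\chi\hat G(w)/q(w)$. The output $Z$ is $n^{-d/2}$ times the average of $m$ independent copies of $H$.

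*The pilot.* Let $g_0=\min_ig(w_i)$. Let $\mathcal G$ be the event that all pilot errors $|\hat g(w_i)-g(w_i)|$ are at most $\Lambda$ and

$$|\{w\in Q:g(w)<g_0\}|\le|Q|(\log^2n)/N. \tag{6}$$

Inequality (6) fails with probability at most $(1-(\log^2n)/N)^N$, so $P(\mathcal G^c)$ is negligible. On $\mathcal G$,

$$g_0-\Lambda(a+2)\le\lambda\le g_0-\Lambda a. \tag{7}$$

The set $\{g<g_0\}$ contains a ball of radius $c(g_0-n\ell)$ around a minimizer of $g$. Hence (6) and (7) give $\rho=\ell+o(1)$ on $\mathcal G$. Also $Ee^{-g_0}\le\sum_iEe^{-g(w_i)}\le CNW/n^k$ by Lemma 1(b). Therefore

$$E[e^{-\lambda};\mathcal G]\le n^{-k+o(1)}W. \tag{8}$$

*The cost.* The pilot uses $n^{o(1)}$ calls, and Stage 2 uses $O(m\log^4n)$ in expectation. Given the pilot, the expected cost of the other steps is always polynomial, so we may assume $\mathcal G$. Screening then costs at most $((1+\varepsilon)\beta s^{-k}+o(1))t_n$, by Lemma 3(a) and the continuity of $A(\rho)$.

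Consider $u\in D$ with $g(u)\ge g_0$. By (7),

$$J(\xi(u),u)\ge\lambda+\Lambda a\ge J(nb_\rho(u/n),u)+\Lambda a .$$

Thus $\xi(u)\ge nb_\rho(u/n)+a$, and $u$ is flagged with probability at most $\varepsilon_n$. By (6) and Lemma 3(a), the expected number of flags is at most $Cn^k(\varepsilon_n+(\log^2n)/N)$. Each flag leads to $O(\log^{k+3}n)$ calls, so mapping costs $o(t_n)$.

*The undetected mass.* Call $w\in Q$ *deep* if $g(w)<\lambda-h$, and put

$$\Delta=\frac1W\int_{\{w\text{ deep},\ w\notin\mathcal M\}}G(w)\,dw\in[0,1].$$

Condition on a pilot in $\mathcal G$ and fix a deep $w$. Since $\rho=\ell+o(1)$, Lemma 1(a) applies to $w$. By that lemma and convexity, $0<b_\rho(w/n)-\xi(w)/n\le C(\rho-\ell)=o(1)$. Uniform continuity of $\nabla I$ on $K$ then gives $w/n\in\mathcal T_\rho$.

Let $\theta=\theta(\rho,w/n)$. Convexity also gives

$$\theta_0\,[nb_\rho(w/n)-\xi(w)]\ge\lambda-g(w)>h .$$

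With probability at least $1-V$, there is a point $u$ as in Lemma 3(b). Taylor's formula for $b_\rho$ and the Lipschitz bound for $\xi$ yield

$$\theta_0\,[nb_\rho(u/n)-\xi(u)]\ge h-\varphi_\theta(u-w)-O(h^2/n)\ge c_*h/2 .$$

Since $a=o(h)$, the mean response at $u$ exceeds $y_n+\gamma_1a$. So $u$ is flagged with probability at least $1-\varepsilon_n$, and in that case $w\in\mathcal M$. By Fubini's theorem,

$$E[\Delta;\mathcal G]\le V+\varepsilon_n. \tag{9}$$

*Bias and variance.* Let $E_2$ denote expectation given Stage 1, and let $\pi(w)$ be the conditional probability that $\chi=1$ at $w$. If $w\in\mathcal M$ or $w$ is not deep, then $1-\pi(w)$ is negligible. Lemmas 1(b) and 2(b) give $|E_2H/W-1|\le\Delta+C/m$. As $\Delta\le1$,

$$(E_2H/W-1)^2\le\Delta+C/m. \tag{10}$$

By Lemmas 1 and 2(b), and since $1/q\le2|Q|$, we have, up to a negligible term,

$$\frac{E_2H^2}{W^2}\le\frac{C\log^2n}{W^2}\int_Q\frac{\pi e^{-2g}}{q}. \tag{11}$$

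Because $e^{-g}\le CW$, the right side is always at most polynomial in $n$. We may therefore discard Stage 1 events of negligible probability, and assume both $\mathcal G$ and $|g^*-g|\le C$ on $\mathcal M$. We split the integral in (11) into three parts.

- On $\mathcal M$ we have $e^{-g}/q\le CW$. This part is at most $CW^2$.
- Outside $\mathcal M$, where $g\ge\lambda-h-2\Lambda$, we have $e^{-g}/q\le Cn^ke^{h-\lambda}$. This part is at most $Cn^ke^{h-\lambda}W$, and by (8) its expectation on $\mathcal G$ is at most $n^{sk+o(1)}W^2$.
- Elsewhere $\pi$ is negligible, so this part is a negligible multiple of $W^2$.

The average of $m$ copies of $H/W$ thus has expected conditional variance at most $n^{sk+o(1)}/m$. Adding the squared bias from (9) and (10) gives the claimed bound relative to $n^{-d/2}W$. By Lemma 1(b), replacing $n^{-d/2}W$ by $p(\mu)$ changes it negligibly. □

### 5.4 Proof of Theorem 5

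*A family of mean functions.* Choose $\rho\in(\ell_1,\ell_2)$ and finitely many disjoint closed cubes $Q_i$ in the open set $\{|\nabla b_\rho|<L\}$. Choose ellipsoids $\Omega_i$ whose interiors contain $\Omega(\theta(\rho,u))$ for all $u\in Q_i$. Using small cubes and slightly dilated ellipsoids, we can make the Riemann sum

$$A'=\sum_i|Q_i|/|\Omega_i|$$

as close to $A$ as we wish. These choices do not depend on $n$. Define

$$\xi^\circ(u)=\max\{x-L|u-u'|:\ I((x,u')/n)\le\rho\}.$$

This function is $L$-Lipschitz, and $n\{I\le\rho\}$ lies on or below its graph.

Call a point $w\in nQ_i$ a *site*, and write $\theta=\theta(\rho,w/n)$. The convex set $n\{I\le\rho\}$ lies below its tangent plane over $w$, whose slope is less than $L$. Hence

$$\xi^\circ(w)=nb_\rho(w/n),\qquad \xi^\circ(u)\le\xi^\circ(w)-\theta'\cdot(u-w)/\theta_0 .$$

For a fixed $s>0$, the spike at $w$ is

$$D_w(u)=\big[\xi^\circ(u)-\xi^\circ(w)+h/\theta_0-L|u-w|\big]_+\le\big[h-\varphi_\theta(u-w)\big]_+/\theta_0 .$$

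The unit neighborhood of its support lies in $w+h\Omega_i$, which we call the *base* of $w$.

Let $\mathcal S$ be a set of sites with disjoint bases. The function $\xi^\circ-\sum_{w\in\mathcal S}D_w$ is the minimum of $\xi^\circ$ and the cones $\xi^\circ(w)-h/\theta_0+L|u-w|$, so it is $L$-Lipschitz. Let $\xi_{\mathcal S}$ be its convolution with a fixed smooth probability density supported in the unit ball. The convolution changes it by at most $L$. Put

$$\mu_{\mathcal S}(x,u)=y_n+\gamma_1(x-\xi_{\mathcal S}(u)).$$

This function obeys the derivative bounds of Assumption 2. It equals $\mu_\emptyset$ unless $u$ lies in the base of a site of $\mathcal S$.

Let $g_{\mathcal S}$ be the corresponding function $g$. Outside the bases, $g_{\mathcal S}\ge n\rho-C$. At points $(x,u)$ above the cone of $w$, convexity gives

$$nI((x,u)/n)\ge n\rho-h+\varphi_\theta(u-w)\ge n\rho-h .$$

Hence $g_{\mathcal S}\ge n\rho-h-C$ everywhere. Since also $g_{\mathcal S}\le n\rho+C$ on $nQ_1$, we have $\ell(\mu_{\mathcal S})=\rho+o(1)$ and $\mu_{\mathcal S}\in\Sigma_n$.

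The region between the graphs of $\xi_{\{w\}}$ and $\xi_\emptyset$ contains a set of volume at least $c$ within bounded distance of the tip of the cone. On that set, $nI(\cdot/n)\le n\rho-h+C$ by Taylor's formula. Write $p_w$ for the probability that $S_n$ falls in the region, and $P_n=n^{-d/2}e^{-n\rho}$. Then (4) and Lemma 1(b) give

$$p(\mu_{\mathcal S})=p(\mu_\emptyset)+\sum_{w\in\mathcal S}p_w,\qquad p_w\ge ce^hP_n,\qquad p(\mu_{\mathcal S})\le C(n^k+|\mathcal S|h^ke^h)P_n. \tag{12}$$

*What the calls can see.* A call at $(x,u)$ *sees* the site $w$ if $u$ is in the base of $w$. Let $\nu$ be the probability measure that spreads mass $\nu_i=|Q_i|/(A'|\Omega_i|)$ uniformly over $nQ_i$. The cubes $nQ_i$ are at mutual distance at least $cn$, so each call sees sites in at most one of them. The sites that it sees in $nQ_i$ lie in $u-h\Omega_i$.

Consider any list of $T$ calls, of which $T_i$ see sites in $nQ_i$. By Proposition 1(c) and then (a),

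$$\nu(\text{unseen sites})\ge\sum_i\nu_iV_k\Big(\frac{T_ih^k}{\nu_iA'n^k}\Big)\ge V_k\Big(\frac{Th^k}{A'n^k}\Big).$$

This holds for every list, however it was chosen. If $ET\le t$ and $t/t_n\to\tau$, Jensen's inequality gives

$$E\,\nu(\text{unseen sites})\ge V_*-o(1),\qquad V_*:=V_k(\tau s^kA/A'). \tag{13}$$

*Proof of (a).* Take $s>1$, and consider a procedure with budget $t$. We may assume that its worst-case error is at most $1$. Under $\mu_\emptyset$, Chebyshev's inequality then gives $Z\le p(\mu_\emptyset)\log n$ with probability $1-o(1)$.

Draw $w\sim\nu$ independently. Run the procedure on $\mu_\emptyset$ and on $\mu_{\{w\}}$ with the same noise functions and the same internal randomization. If the first run never sees $w$, the two runs coincide. By (12) and (13), with probability at least $V_*-o(1)$ the second run has

$$Z/p(\mu_{\{w\}})\le Cn^{k-sk}\log n=o(1).$$

Its error, averaged over $w$, is therefore at least $V_*-o(1)$. Let $s\downarrow1$ and $A'\to A$.

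*Proof of (b).* Choose $A'$ with $\tau s^kA/A'<\Theta_k$, so that $V_*>0$ by Proposition 1(b). Divide each $nQ_i$ into $M=\lfloor n^{1-s}\rfloor^k$ equal cubes, called blocks. The *core* of a block consists of its points at distance at least $\log^2n$ from its boundary, and fills a fraction $1-o(1)$ of the block.

Form $\mathcal S$ at random. Independently in each block, with probability $\alpha=V_*/2$, place one site uniformly in the core. The bases of these sites are disjoint. Run the procedure on $\mu_{\mathcal S}$. Let $\mathcal F$ record the noise functions, the internal randomization, the calls made, and the sites of $\mathcal S$ that they saw. A response depends on $\mathcal S$ only through the sites that the call sees, so $Z$ is $\mathcal F$-measurable.

Given the noise and the randomization, a configuration produces a given record exactly when it contains the recorded sites and no other site seen by the recorded calls. This is a separate condition on each block, so the blocks remain independent given $\mathcal F$.

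Let $r_j$ be the unseen fraction of the core of block $j$. A block without a recorded site contains a site with conditional probability

$$\frac{\alpha r_j}{1-\alpha+\alpha r_j}\in[\alpha r_j,\ 1/2].$$

Write $\sum'$ for a sum over such blocks. By (12),

$$\operatorname{Var}(p(\mu_{\mathcal S})\mid\mathcal F)\ge ce^{2h}P_n^2\sum\nolimits'r_j .$$

The blocks that contain a site have expected total $\nu$-mass $\alpha$, and each block has mass at most $1/M$. Hence (13) gives $E\sum'r_j\ge M(V_*-\alpha-o(1))\ge cM$. Moreover $p(\mu_{\mathcal S})\le Cn^kh^kP_n$ always, by (12). The error averaged over $\mathcal S$ is thus at least

$$\frac{cMe^{2h}}{n^{2k}h^{2k}}=n^{sk-k-o(1)}.$$

*Proof of (c).* Compare $\mu_\emptyset$ with $\mu'=\mu_\emptyset+\gamma_1t^{-1/2}\in\Sigma_n$. The strip between their boundaries has height $t^{-1/2}$, and $f_n\ge cP_n$ on its part over $nQ_1$. By (12), $p(\mu')\ge(1+ct^{-1/2})p(\mu_\emptyset)$. For small $c'$, no number is within relative distance $c't^{-1/2}$ of both probabilities.

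By the chain rule, the Kullback–Leibler divergence between the two laws of the observations is $\mathrm{KL}=\gamma_1^2E_{\mu_\emptyset}T/(2\sigma^2t)\le\gamma_1^2/(2\sigma^2)$. Every test between two laws errs under one of them with probability at least $e^{-\mathrm{KL}}/4$ (Tsybakov 2009, Theorem 2.2). Hence $R_n(t)\ge c/t$. □

### 5.5 Proof of Theorem 3

Put $\gamma=(\gamma_1+\gamma_2)/2$ and $L'=\gamma_3/(2\gamma)$. Fix $\rho\in(\ell_1,\ell_2)$. Around the point of $\{I\le\rho\}$ with largest first coordinate, choose a closed ball $O$ on which $\ell_1<I<\ell_2$, $\partial_xI\ge c$ and $|\nabla_wI|\le L'\partial_xI/2$. For $z=(x_0,w_0)\in nO$, let

$$\mu_z(x,w)=y_n+\gamma(x-x_0)-\tfrac12\gamma_3\sqrt{1+|w-w_0|^2},\qquad P_z=n^{-d/2}e^{-nI(z/n)}.$$

The rare set of $\mu_z$ lies in the cone $x-x_0\ge L'|w-w_0|$. On this cone, convexity gives $nI((x,w)/n)\ge nI(z/n)+c(x-x_0)$. By (4) and Lemma 1(b), $p(\mu_z)\le CP_z$.

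Take a smooth $\phi\ge0$, supported in the unit ball, with $\phi(0)>0$ and $|\nabla\phi|\le\min\{\gamma_2-\gamma_1,\gamma_3\}/2$. For a large fixed $r$, put $\mu_z^r=\mu_z+r\phi((\cdot-z)/r)$. Both $\mu_z$ and $\mu_z^r$ belong to $\Sigma_n$ for large $n$. For a small constant $c'$, the rare set of $\mu_z^r$ contains the unit ball around $(x_0-c'r,w_0)$. By (4), $p(\mu_z^r)\ge ce^{2c''r}P_z$, with constants independent of $r$.

Consider a non-adaptive procedure with worst-case error at most $1$. Under $\mu_z$, Chebyshev's inequality gives $Z\le e^{c''r}p(\mu_z)$ with probability at least $1-Ce^{-2c''r}$. Draw $z$ uniformly from $nO$. Some call lies within $r$ of $z$ with probability at most $Ctr^d/n^d=o(1)$. Otherwise the runs on $\mu_z$ and $\mu_z^r$, coupled as before, coincide. The average error on $\mu_z^r$ is therefore at least $1-Ce^{-c''r}-o(1)$. Let $r\to\infty$. □

### 5.6 Proof of Proposition 1

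(a) Monotonicity and the bounds $1-\tau\le V_k(\tau)\le1$ are immediate. Given two arrangements, cut a cube of side $r$ into two slabs of prescribed relative volumes. In each slab keep the balls of one arrangement that lie inside it, and repeat the cube periodically. As $r\to\infty$, the density and the vacancy converge to the corresponding weighted averages. Deleting $o(r^k)$ balls per cube removes any excess density. This proves convexity, and hence continuity on $(0,\infty)$. Continuity at $0$ follows from the bounds above.

(b) Both "if" statements follow from (a) and the existence of nearly optimal periodic packings and coverings. For the converses, let $r_0$ be the radius of the balls and let $0<\varepsilon<1$.

Suppose $V_k(\tau)=1-\tau$. Take an arrangement of density at most $\tau$ that covers a fraction at least $\tau-\eta$. If $N(u)$ counts the balls containing $u$, then $(N(u)-1)_+$ has spatial mean at most $\eta$, and $N(u)1\{N(u)\ge2\}$ has mean at most $2\eta$. A ball whose center is within $2(1-\varepsilon)r_0$ of another center has volume at least $c(\varepsilon)>0$ in $\{N(u)\ge2\}$. Such balls therefore have density at most $2\eta/c(\varepsilon)$. Deleting them and shrinking the others by the factor $1-\varepsilon$ leaves a packing, so

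$$\delta_k\ge(1-\varepsilon)^k\big(\tau-\eta-2\eta/c(\varepsilon)\big).$$

Let $\eta\to0$ and then $\varepsilon\to0$.

Suppose $V_k(\tau)=0$. Take an arrangement of density at most $\tau$ and vacancy at most $\eta$, viewed on a large period torus. Enlarge its balls by the factor $1+\varepsilon$, and choose a maximal $2\varepsilon r_0$-separated set among the points still uncovered. The open balls of radius $\varepsilon r_0$ around these points are disjoint and were originally uncovered, so the points have density at most $\eta\varepsilon^{-k}$. Adding enlarged balls at these points produces a covering, so

$$\Theta_k\le(1+\varepsilon)^k(\tau+\eta\varepsilon^{-k}).$$

Again let $\eta\to0$ and then $\varepsilon\to0$.

(c) Repeat the $T$ translates periodically, with $Q$ as fundamental cell. This can only enlarge the covered part of $Q$. A linear map turns the result into a periodic arrangement of balls with density at most $T|\Omega|/|Q|$ and the same vacancy. □
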